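\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of EM Stability and Convergence\\ for Mixed-Noise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Expectation-Maximization (EM) algorithm for learning the levels of additive and multiplicative Gaussian noise in a Bayesian inverse problem. Using Wasserstein perturbation theory for posteriors, Hagemann, Gruhlke, Stankewitz, Schillings and Steidl showed that the EM objective is locally strongly concave and is first-order stable with high probability. We derive this result from the quotient rule and one elementary inequality. The argument needs no regularity of the forward map or the prior. Its stability constant is polynomial rather than exponential in the data, so that first-order stability holds for the population objective itself. Two Gaussian moment identities then give local linear convergence of population EM and gradient EM, which had been left open for this model.
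\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a hidden quantity $X\in\R^d$ with known prior is to be reconstructed from a measurement in $\R^n$. Under \emph{mixed noise}, the measurement has the components
\begin{equation}\label{eq:model}
(Y_\theta)_i=f_i(X)+\sqrt{a^2+b^2f_i(X)^2}\;\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here $F=(f_1,\dots,f_n)^\tT$ is the forward map, $\xi$ is a standard Gaussian vector independent of $X$, and the noise parameter $\theta=(a^2,b^2)$ has an unknown true value $\theta^*$.

An EM algorithm \cite{DLR} that learns $\theta$ together with a posterior sampler was proposed in \cite{DeepGEM}. Hagemann, Gruhlke, Stankewitz, Schillings and Steidl \cite{HGSSS} combined it with flow matching and studied its population limit. They start from two theorems of Balakrishnan, Wainwright and Yu \cite{BWY}, which deduce convergence from strong concavity, smoothness and first-order stability (FOS) of the EM objective. Their own main result \cite[Propositions 3, 6, 8 and Section 4]{HGSSS} is that \eqref{eq:model} has the first two properties locally and the third with high probability. The proof uses Sprungk's Wasserstein stability theorem \cite{Sprungk}, a lower bound on the evidence, Lipschitz estimates for the score in $x$, Kantorovich--Rubinstein duality and a sub-Gaussian tail bound. Dividing by the evidence costs a factor $e^{C\|y\|^2}$, so convergence of EM remains open there \cite[Remark 11]{HGSSS}. We know of no other proof for this model.

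None of these five tools is needed. The derivative of a posterior mean with respect to $\theta$ is a posterior covariance with the score, and the score of \eqref{eq:model} is bounded uniformly in $x$. The covariance is therefore bounded, however small the evidence may be. With this observation, we
\begin{itemize}
\item give a \emph{short proof} of the result of \cite{HGSSS}, with weaker hypotheses and a stronger conclusion (Theorem~\ref{thm:stab});
\item obtain \emph{local linear convergence} of EM and gradient EM for \eqref{eq:model}, with no smallness condition on the stability constant (Theorem~\ref{thm:conv}).
\end{itemize}

The ingredients have a long history. The covariance formula underlies the information identities of Louis \cite{Louis} and Oakes \cite{Oakes} and is standard in Bayesian sensitivity analysis \cite{GBJ}. A bound on the score that is uniform in $x$ already occurs in \cite{HGSSS}, as an input to Sprungk's theorem; see also \cite{Dunlop} for the regularizing effect of the additive noise component. Local verifications of FOS in other settings can be found in \cite{Bundle,Chen}. The linearization of EM is due to \cite{DLR}. Recent accounts are \cite{Mallik,Wang}, where differentiability of the EM map is a hypothesis. Our contribution is to pass from the score bound to FOS directly, and to show that the observed information of \eqref{eq:model} is nonsingular.

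\subsection*{Notation}
The parameter set $\Theta$ is compact and convex, $\theta^*$ is an interior point, and $B=B_\varepsilon(\theta^*)\subset\Theta$ is an open Euclidean ball. We abbreviate $Y=Y_{\theta^*}$ and write $\E$ for the expectation over $(X,Y)$. Mean and covariance under the posterior $P_{X|Y_\theta=y}$ are written $\E^y_\theta$ and $\Cov^y_\theta$. Matrices carry the operator norm and the Loewner order. The subscripts in $\nabla_1$, $D_1$, $D_2$ indicate the argument in which a gradient or Jacobian is taken.

\subsection*{Outline}
Section~\ref{sec:back} collects the definitions. Section~\ref{sec:theory} states the two theorems and derives them from three assumptions, which are checked for mixed noise in Section~\ref{sec:ver}. The whole proof of Theorem~\ref{thm:stab} consists of Section~\ref{sec:fos} and the first two paragraphs of Section~\ref{sec:ver}. Section~\ref{sec:general} is not needed for either theorem. It treats the remaining theoretical statements of \cite{HGSSS}, including the two general contraction theorems.

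\section{Background}\label{sec:back}

Define the log-likelihood ratio and the score by
\[
\ell_\theta(x,y):=\log\frac{p_{Y_\theta|X=x}(y)}{p_{Y_{\theta^*}|X=x}(y)},\qquad s_\theta:=\nabla_\theta\ell_\theta .
\]
The EM objectives for a single observation and for the population are
\[
q_y(\theta,\hat\theta):=\E^y_{\hat\theta}[\ell_\theta],\qquad \Q(\theta,\hat\theta):=\E[q_Y(\theta,\hat\theta)].
\]
In \cite{BWY,HGSSS}, the integrand is $\log p_{X,Y_\theta}$. It differs from $\ell_\theta$ by a term free of $\theta$, which affects neither gradients nor maximizers in $\theta$. An \emph{EM step} maps $\theta$ to a maximizer $M(\theta)$ of $\Q(\cdot,\theta)$ over $\Theta$. A \emph{gradient EM step} maps it to $T_\tau(\theta):=\theta+\tau\nabla_1\Q(\theta,\theta)$.

\paragraph{Concavity and Smoothness.}
The function $\Q(\cdot,\theta^*)$ is \emph{$\lambda$-strongly concave} on $B$ if the right inequality in
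\begin{equation}\label{eq:conc}
-\frac\mu2\|\theta'-\theta\|^2\le \Q(\theta',\theta^*)-\Q(\theta,\theta^*)-\langle\nabla_1\Q(\theta,\theta^*),\theta'-\theta\rangle\le-\frac\lambda2\|\theta'-\theta\|^2
\end{equation}
holds for all $\theta,\theta'\in B$. It is \emph{$\mu$-smooth} if the left one does.

\paragraph{Stability.}
Consider the estimate
\begin{equation}\label{eq:fos}
\|\nabla_1\Q(\theta,\hat\theta)-\nabla_1\Q(\theta,\theta^*)\|\le\gamma\|\hat\theta-\theta^*\|.
\end{equation}
The condition $\mathrm{FOS}(\gamma)$ requires it for $\hat\theta\in B$ and $\theta=M(\hat\theta)$, while \emph{$\gamma$-gradient smoothness} requires it for $\theta=\hat\theta\in B$.

\paragraph{Information Matrices.}
With $S:=s_{\theta^*}(X,Y)$, the complete and the observed Fisher information are
\[
\I:=-\E[\nabla_\theta s_{\theta^*}(X,Y)],\qquad \J:=\E\big[\E[S|Y]\,\E[S|Y]^\tT\big].
\]

\section{Stability and Convergence of Population EM}\label{sec:theory}

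Our only hypothesis on the model \eqref{eq:model} is the following.
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(M)}] $\Theta\subset(0,\infty)^2$, the map $F$ is measurable with $\E\|F(X)\|^4<\infty$, and at least one $f_i(X)^2$ is not almost surely constant.
\end{itemize}
It follows from the hypotheses of \cite[Section 4]{HGSSS}. There, $F$ is bounded and continuous, some $f_i$ (and hence $f_i^2$) is nonconstant, and $\log p_X$ is Lipschitz, so that the prior has full support. Choose $m\in(0,1]$ with $\Theta\subset[m,\infty)^2$ and set
\begin{equation}\label{eq:G}
G(y):=m^{-3}\big(n+\|y\|^2\big).
\end{equation}

\begin{theorem}[Stability for Mixed Noise]\label{thm:stab}
Under \emph{(M)}, the following holds.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For some $\varepsilon>0$ and $0<\lambda\le\mu$, the function $\Q(\cdot,\theta^*)$ is $\lambda$-strongly concave and $\mu$-smooth on $B$.
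\item For all $y\in\R^n$ and $\theta,\hat\theta\in\Theta$,
\[
\|\nabla_1q_y(\theta,\hat\theta)-\nabla_1q_y(\theta,\theta^*)\|\le G(y)^2\,\|\hat\theta-\theta^*\|.
\]
The number $\gamma:=\E[G(Y)^2]$ is finite, and for each $\delta\in(0,1]$ we have $G(Y)^2\le\gamma/\delta$ with probability at least $1-\delta$.
\item Estimate \eqref{eq:fos} holds for all $\theta,\hat\theta\in\Theta$. In particular, $\Q$ satisfies $\mathrm{FOS}(\gamma)$ and is $\gamma$-gradient smooth.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain the result of \cite{HGSSS}. Part (iii) and the next theorem go beyond it. Let $\|v\|_\I^2:=v^\tT\I v$.

\begin{theorem}[Convergence for Mixed Noise]\label{thm:conv}
Under \emph{(M)}, we have $0\prec\J\preceq\I$, and the following holds.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Let $1-\lambda_{\min}(\I^{-1}\J)<\rho<1$. For all $\theta$ near $\theta^*$ and every choice of the maximizer,
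\[
\|M(\theta)-\theta^*\|_\I\le\rho\,\|\theta-\theta^*\|_\I .
\]
\item Let $0<\tau<2/\|\J\|$ and $\|\Id-\tau\J\|<\rho<1$. For all $\theta$ near $\theta^*$,
\[
\|T_\tau(\theta)-\theta^*\|\le\rho\,\|\theta-\theta^*\|.
\]
\end{enumerate}
Hence both iterations converge linearly to $\theta^*$ from every sufficiently close starting point.
\end{theorem}

\subsection{Sufficient Assumptions}

The proofs apply to any model with the properties below. The third is used for Theorem~\ref{thm:conv} only.
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(B1)}] (\emph{Score bound}) The likelihood is positive and $C^2$ in $\theta$ on a neighborhood of $\Theta$, and $p_Y(y)<\infty$ for all $y$. There is a function $G$ with $\E[G(Y)^2]<\infty$ such that
\[
\|s_\theta(x,y)\|\le G(y),\qquad\|\nabla_\theta s_\theta(x,y)\|\le G(y)\qquad\text{for all }x,y\text{ and }\theta\in\Theta.
\]
\item[\textbf{(B2)}] (\emph{Complete information}) $\I\succ0$.
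\item[\textbf{(B3)}] (\emph{Identifiability}) $\theta^*$ is the only maximizer of $\Q(\cdot,\theta^*)$, and we have $\E[SS^\tT]=\I$ and $\J\succ0$.
\end{itemize}

\subsection{FOS from a Posterior Covariance}\label{sec:fos}

\begin{lemma}[Covariance Formula]\label{lem:cov}
Assume \emph{(B1)}. Then $\nabla_1q_y(\theta,\hat\theta)=\E^y_{\hat\theta}[s_\theta]$ is continuously differentiable, with
\begin{equation}\label{eq:cov}
D_1\nabla_1q_y=\E^y_{\hat\theta}[\nabla_\theta s_\theta],\qquad D_2\nabla_1q_y=\Cov^y_{\hat\theta}(s_\theta,s_{\hat\theta}).
\end{equation}
These matrices have norm at most $G(y)$ and $G(y)^2$, respectively. Moreover, $\Q$ is continuous, $\nabla_1\Q=\E[\nabla_1q_Y]$ is continuously differentiable, and its Jacobians are the expectations of \eqref{eq:cov}.
\end{lemma}

\begin{proof}
Fix $y$. By Bayes' formula,
\begin{equation}\label{eq:bayes}
\E^y_{\hat\theta}[\varphi]=\frac{\E^y_{\theta^*}[\varphi\,e^{\ell_{\hat\theta}}]}{\E^y_{\theta^*}[e^{\ell_{\hat\theta}}]}.
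\end{equation}
Take $\varphi=\ell_\theta$ or $\varphi=s_\theta$. Since $|\ell_\theta|\le G(y)\|\theta-\theta^*\|$, the integrands and their first derivatives in $(\theta,\hat\theta)$ are bounded uniformly in $x,\theta,\hat\theta$. We may thus differentiate under the integral, and the results are continuous. By the quotient rule, the $\hat\theta$-derivative of \eqref{eq:bayes} is $\E^y_{\hat\theta}[\varphi s_{\hat\theta}^\tT]-\E^y_{\hat\theta}[\varphi]\,\E^y_{\hat\theta}[s_{\hat\theta}]^\tT$, which gives \eqref{eq:cov}. The norm bounds follow from (B1) and Cauchy--Schwarz. All bounds are integrable at $y=Y$, so dominated convergence yields the claims on $\Q$.
\end{proof}

\begin{proposition}[Concavity, Smoothness and FOS]\label{prop:stab}
Assumptions \emph{(B1)} and \emph{(B2)} imply the conclusions of Theorem~\ref{thm:stab}.
\end{proposition}

\begin{proof}
The Hessian of $\Q(\cdot,\theta^*)$ is continuous and equals $-\I\prec0$ at $\theta^*$, which gives (i). Part (ii) follows from $\|D_2\nabla_1q_y\|\le G(y)^2$, the mean value inequality and Markov's inequality. Taking expectations in (ii) gives (iii).
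\end{proof}

\subsection{Convergence by Linearization}

\begin{proposition}[Local Contraction]\label{prop:conv}
Assumptions \emph{(B1)--(B3)} imply the conclusions of Theorem~\ref{thm:conv}.
\end{proposition}

\begin{proof}
By (B3), we have $\nabla_1\Q(\theta^*,\theta^*)=0$ and $\I-\J=\E[\Cov(S|Y)]\succeq0$. Lemma~\ref{lem:cov} therefore gives
\begin{equation}\label{eq:lin}
\nabla_1\Q(\theta^*+u,\theta^*+v)=-\I u+(\I-\J)v+o(\|u\|+\|v\|).
\end{equation}
Let $v=\theta-\theta^*$. Setting $u=v$, we get $T_\tau(\theta)-\theta^*=(\Id-\tau\J)v+o(\|v\|)$, which proves (ii).

For (i), set $u=M(\theta)-\theta^*$. As $v\to0$, each cluster point of $M(\theta)$ maximizes $\Q(\cdot,\theta^*)$ by continuity. Hence $u\to0$ by (B3) and compactness. For small $v$, the maximizer is thus an interior point, and the left side of \eqref{eq:lin} vanishes. Since $\I$ is invertible, this gives first $u=O(\|v\|)$ and then
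\[
u=(\Id-\I^{-1}\J)v+o(\|v\|).
\]
The matrix $\I^{-1}\J$ is self-adjoint for the inner product of $\|\cdot\|_\I$ and has its spectrum in $(0,1]$. So $\Id-\I^{-1}\J$ has the induced norm $1-\lambda_{\min}(\I^{-1}\J)<\rho$.
\end{proof}

\section{Verification of the Assumptions for Mixed Noise}\label{sec:ver}

\paragraph{Assumption (B1)}
Assume (M), write $f_i=f_i(x)$, and put
\[
\sigma_i:=a^2+b^2f_i^2,\qquad g_i:=\nabla_\theta\log\sigma_i=\frac{(1,f_i^2)^\tT}{\sigma_i},\qquad z_i:=\frac{y_i-f_i}{\sqrt{\sigma_i}}.
\]
The likelihood is positive, bounded and smooth in $\theta$, with logarithm $-\frac12\sum_i(\log(2\pi\sigma_i)+z_i^2)$. Differentiating gives
\begin{equation}\label{eq:score}
s_\theta=\frac12\sum_{i=1}^n(z_i^2-1)\,g_i,\qquad \nabla_\theta s_\theta=\sum_{i=1}^n\Big(\frac12-z_i^2\Big)\,g_ig_i^\tT .
\end{equation}
From $\sigma_i\ge m(1+f_i^2)$ and the elementary inequality
\[
(y_i-f_i)^2\le(1+y_i^2)(1+f_i^2),
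\]
we get $\|g_i\|\le1/m$ and $z_i^2\le(1+y_i^2)/m$. So both expressions in \eqref{eq:score} are bounded by the function $G$ in \eqref{eq:G}. Finally, $\E\|Y\|^4<\infty$ by \eqref{eq:model} and (M).

\paragraph{Assumption (B2)}
From now on, evaluate at $\theta=\theta^*$ and $(x,y)=(X,Y)$. Then $z_i=\xi_i$, and \eqref{eq:score} gives $\I=\frac12\sum_i\E[g_ig_i^\tT]$. This matrix is positive definite, because (M) implies for $v\in\R^2$ that
\begin{equation}\label{eq:nondeg}
v_1+v_2f_i(X)^2=0\ \text{ a.s.\ for all }i\quad\Longrightarrow\quad v=0.
\end{equation}
By Proposition~\ref{prop:stab}, Theorem~\ref{thm:stab} is proved.\qed

\paragraph{Assumption (B3)}
We have $\Q(\theta,\theta^*)=-\mathrm{KL}(P_{X,Y}\,\|\,P_{X,Y_\theta})\le0$. Equality holds exactly when the conditional variances under $\theta$ and $\theta^*$ agree almost surely, which by \eqref{eq:nondeg} means $\theta=\theta^*$. The variables $\xi_i^2-1$ are centered, have variance $2$, and are independent of each other and of $X$. Hence $\E[SS^\tT]=\I$.

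Suppose that $v^\tT\J v=0$, that is, $\E[v^\tT S\,|\,Y]=0$. Fix $i$ and put $w:=v_1+v_2f_i^2=\sigma_i\,v^\tT g_i$. We test $v^\tT S$ against the second and fourth powers of $Y_i=f_i+\sqrt{\sigma_i}\,\xi_i$. The products are integrable, since the $g_j$ are bounded and $\E[f_i^4]<\infty$. Only the $i$th summand of $S$ contributes, and $\E[(\xi_i^2-1)\xi_i^k]=0,0,2,0,12$ for $k=0,\dots,4$. Therefore
\begin{align*}
0&=\E[v^\tT S\;Y_i^2]=\E[w],\\
0&=\E[v^\tT S\;Y_i^4]=6\,\E[w(f_i^2+\sigma_i)]=6a^2\,\E[w]+6(1+b^2)\,\E[wf_i^2].
\end{align*}
It follows that $\E[w^2]=v_1\E[w]+v_2\E[wf_i^2]=0$. As $i$ was arbitrary, \eqref{eq:nondeg} gives $v=0$, so $\J\succ0$. By Proposition~\ref{prop:conv}, Theorem~\ref{thm:conv} is proved.\qed

\section{The General Criteria Revisited}\label{sec:general}

\subsection{Contraction Theorems}

The next statement comprises Theorems 1 and 2 of \cite{HGSSS}, which are quoted from \cite{BWY}. The original proofs are already short, and we only streamline them. The proof of (i) in \cite{BWY} applies local strong concavity at the point $M(\theta)$, and so presupposes that this point lies in the region of concavity. We make this explicit and show that it is automatic for continuous $\Q$.

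\begin{theorem}[Contraction of Population EM and Gradient EM \cite{BWY}]\label{thm:bwy}
Let $\Q$ be differentiable in its first argument. Suppose that $\Q(\cdot,\theta^*)$ is maximized at $\theta^*$ and is $\lambda$-strongly concave on $B$, and let $0\le\gamma<\lambda$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Let the maximizers $M(\theta)$ be unique and let $\mathrm{FOS}(\gamma)$ hold. If $M(B)\subset B$, or if $\Q$ is continuous, then $\|M(\theta)-\theta^*\|\le\frac\gamma\lambda\|\theta-\theta^*\|$ on $B$.
\item Let $\Q$ be $\mu$-smooth and $\gamma$-gradient smooth on $B$, and let $\tau=\frac2{\mu+\lambda}$. Then $\|T_\tau(\theta)-\theta^*\|\le\big(1-\frac{2(\lambda-\gamma)}{\mu+\lambda}\big)\|\theta-\theta^*\|$ on $B$.
\end{enumerate}
In both cases, iterates started in $B$ stay in $B$ and converge at the stated linear rate.
\end{theorem}

\begin{proof}
(i) Let $\theta$ and $M(\theta)$ lie in $B$. Gradients vanish at interior maximizers, so $\nabla_1\Q(\theta^*,\theta^*)=\nabla_1\Q(M(\theta),\theta)=0$. Strong concavity and FOS then give
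\[
\lambda\|M(\theta)-\theta^*\|\le\|\nabla_1\Q(M(\theta),\theta^*)\|\le\gamma\|\theta-\theta^*\|.
\]
If $\Q$ is continuous, so is $M$, by uniqueness and compactness. The set $\{\theta\in B:M(\theta)\in B\}$ is then open and contains $\theta^*$. By the display, it equals $\{\theta\in B:\|M(\theta)-\theta^*\|\le\gamma\varepsilon/\lambda\}$, which is closed in $B$. Hence it is all of $B$.

(ii) Put $\psi:=\frac12\|\cdot\|^2+\tau\Q(\cdot,\theta^*)$ and $\kappa:=\frac{\mu-\lambda}{\mu+\lambda}$. The function $\psi$ is $C^1$ on $B$, as differentiable concave functions are. By \eqref{eq:conc}, its first-order Taylor remainder is at most $\frac\kappa2\|\theta'-\theta\|^2$ in modulus. Mollifications of $\psi$ inherit this bound, so their Hessians have norm at most $\kappa$. In the limit, $\nabla\psi$ is $\kappa$-Lipschitz. Since $\nabla\psi(\theta^*)=\theta^*$,
\[
\|T_\tau(\theta)-\theta^*\|\le\|\nabla\psi(\theta)-\nabla\psi(\theta^*)\|+\tau\|\nabla_1\Q(\theta,\theta)-\nabla_1\Q(\theta,\theta^*)\|\le(\kappa+\tau\gamma)\|\theta-\theta^*\|,
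\]
and $\kappa+\tau\gamma$ is the stated factor.
\end{proof}

\subsection{Wasserstein Assumptions}

In \cite{HGSSS}, assumption (A1) provides integrable majorants for $s_\theta$ and $\nabla_\theta s_\theta$ in order to differentiate under the integral, and (A2) is our (B2). Together they give concavity and smoothness, exactly as in Proposition~\ref{prop:stab}. The other assumptions are:
\begin{itemize}[leftmargin=5.5em]
\item[\textbf{(A3)}] $\theta\mapsto P_{X|Y_\theta=y}$ is $L(y)$-Lipschitz on $B$ for the Wasserstein distance $W_1$.
\item[\textbf{(A4)}] $s_\theta(\cdot,y)$ is $L_g(\theta,y)$-Lipschitz.
\item[\textbf{(A5)}] $\gamma:=\sup_{\theta\in B}\E[L(Y)L_g(\theta,Y)]<\infty$. Its variant \textbf{(A5F)} has $L_g(M(\theta),Y)$ instead.
\item[\textbf{(A5-SG)}] $Y$ is sub-Gaussian, and $L$ and $L_g$ are bounded by continuous functions of $\|y\|$, uniformly in $\theta\in B$.
\end{itemize}
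Integrating the inequality in (A4) against a coupling of two posteriors and taking the infimum gives
\[
\big\|\E^y_{\hat\theta}[s_\theta]-\E^y_{\theta^*}[s_\theta]\big\|\le L_g(\theta,y)\,L(y)\,\|\hat\theta-\theta^*\|.
\]
Averaging over $y$ yields gradient smoothness under (A5) and FOS under (A5F). Restricting to $\|Y\|\le R$ with $R$ large yields the high-probability version under (A5-SG). These are Propositions 7, 4 and 6 of \cite{HGSSS}.

Although we did not need these assumptions, the score bound shows that mixed noise satisfies all of them. This includes (A5) and (A5F), which were out of reach of the estimates in \cite{HGSSS}.

\begin{proposition}[Wasserstein Assumptions for Mixed Noise]
In addition to \emph{(M)}, let $F$ be bounded and Lipschitz and let $\E\|X\|^2<\infty$. Then \emph{(A1)--(A5)}, \emph{(A5F)} and \emph{(A5-SG)} hold for all small $\varepsilon$.
\end{proposition}

\begin{proof}
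(A1) and (A2) follow from (B1) and (B2). By \eqref{eq:score}, the score is a quadratic polynomial in $y$ with coefficients that are smooth in $(\theta,F(x))$. So (A4) holds on $\Theta$ with $L_g=CG(y)$ for a constant $C$.

For $\theta\in B$, the density $r_\theta:=e^{\ell_\theta}/\E^y_{\theta^*}[e^{\ell_\theta}]$ in \eqref{eq:bayes} satisfies $r_\theta\le e^{2\varepsilon G(y)}$ and $\nabla_\theta r_\theta=r_\theta(s_\theta-\E^y_\theta[s_\theta])$. A coupling that leaves the common mass in place shows $W_1(\nu,\nu')\le\int\|x\|\,\mathrm d|\nu-\nu'|$. So (A3) holds with
\[
L(y)=2G(y)\,e^{2\varepsilon G(y)}\,\E^y_{\theta^*}\|X\|.
\]
This function is continuous, because the likelihood is positive, bounded and continuous in $y$. As $F$ is bounded, $Y$ is sub-Gaussian by \eqref{eq:model}, and (A5-SG) follows. Finally, $\E[LL_g]=2C\,\E[G(Y)^2e^{2\varepsilon G(Y)}\|X\|]$ is finite for small $\varepsilon$ by Cauchy--Schwarz.
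\end{proof}

\subsection{Step Sizes}

Lemma 9 of \cite{HGSSS} asserts that gradient EM converges locally for a suitable step size when $\gamma<\lambda$ is relaxed to $\gamma<c:=\frac{2\mu\lambda}{\mu+\lambda}$. For mixed noise, Theorem~\ref{thm:conv}(ii) gives this conclusion with no condition on $\gamma$. Every step size $0<\tau\le\frac{2}{\mu+\lambda}$ is admissible, since $\|\J\|\le\|\I\|\le\mu$. For general models, the relaxation is not valid.

\begin{remark}
Let $\Theta=[-\frac12,\frac12]^2$, $\theta^*=0$, and $h(t)=t^6(2+\sin(1/t))$ with $h(0)=0$. For independent standard Gaussians $X,\xi_1,\xi_2,\xi_3$, set
\[
Y_\theta=\Big(\theta_1X+\sqrt{1-\theta_1^2}\,\xi_1,\ h(\theta_1)+\xi_2,\ 2\theta_2+\xi_3\Big).
\]
Up to a constant, the population log-likelihood is $\mathcal L(\theta)=-\frac12h(\theta_1)^2-2\theta_2^2$, whose only maximizer is $0$. Up to a term free of $\theta$,
\[
\Q(\theta,\hat\theta)=\mathcal L(\theta)-\frac12\log(1-\theta_1^2)-\frac{1-2\theta_1\hat\theta_1+\theta_1^2}{2(1-\theta_1^2)}.
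\]
This is a $C^2$ function with quadratic part $-\frac12\theta_1^2-2\theta_2^2+\theta_1\hat\theta_1$. On a small ball we may thus take $(\lambda,\mu,\gamma)=(0.9,\,4.1,\,1.1)$, so that $\gamma<c=1.476$. However, $\nabla_1\Q(\theta,\theta)=\nabla\mathcal L(\theta)$, and $h'$ has zeros $t\ne0$ arbitrarily close to $0$. Each such point $(t,0)$ is fixed by $T_\tau$ for every $\tau$.
\end{remark}

\section{Conclusions}

For mixed noise, first-order stability of the EM objective reduces to bounding the covariance of two bounded random vectors. This replaces the Wasserstein analysis of \cite{HGSSS} and removes its smoothness and boundedness hypotheses. Since the second and fourth moments of the data detect both noise levels, local linear convergence follows as well. Like the theory in \cite{HGSSS}, these results concern the population algorithm with an exact E-step. They do not address distant starting points, finite samples or the error of a learned flow-matching sampler.

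\end{document}
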